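# SHARP SIGN CONDITIONS FOR THE GLOBAL CONVERGENCE OF THREE-TERM CONJUGATE GRADIENT METHODS WITH STRONG WOLFE LINE SEARCHES

Claude

*Autonomous unpublished manuscript*

**Abstract.** Narushima, Yabe, and Ford proved the global convergence of a general three-term conjugate gradient method whose parameter $\beta_k$ is nonnegative. Under their assumptions on the objective (a bounded level set and a Lipschitz gradient), we show that the negative parts of $\beta_k$ need only tend to zero in mean along a subsequence. The same theorem weakens their Property A and their line search conditions. For the three-term Polak–Ribière and Hestenes–Stiefel methods with strong Wolfe steps, we then determine exactly which prescribed truncations $\beta_k\ge-\eta_k$ guarantee $\liminf\|g_k\|=0$ in dimension at least two. Every sequence $\eta_k\to0$ does, no positive constant does, and truncation on a suitable set of iterations of density zero is enough. If the objective is also quasiconvex, these methods need no truncation.

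**Key words.** unconstrained optimization, three-term conjugate gradient method, truncation, Wolfe conditions, global convergence

**AMS subject classifications.** 90C30, 90C06

## 1. Introduction.

We study the problem

$$\text{minimize } f(x),\qquad x\in\mathbf R^n,$$

where $f$ is continuously differentiable with gradient $g$. A conjugate gradient method computes $x_{k+1}=x_k+\alpha_kd_k$ with a step size $\alpha_k>0$ and the directions

$$d_0=-g_0,\qquad d_k=-g_k+\beta_kd_{k-1}\quad(k\ge1),\tag{1.1}$$

where $g_k=g(x_k)$. With $s_k=x_{k+1}-x_k$, $y_k=g_{k+1}-g_k$, and the Euclidean norm $\|\cdot\|$, the Polak–Ribière (PR) and Hestenes–Stiefel (HS) parameters are

$$\beta_k^{PR}=\frac{g_k^Ty_{k-1}}{\|g_{k-1}\|^2},\qquad \beta_k^{HS}=\frac{g_k^Ty_{k-1}}{d_{k-1}^Ty_{k-1}}.$$

We write $\beta_k^\pm=\max\{\pm\beta_k,0\}$. We say that a method *converges* if it reaches a stationary point or satisfies $\liminf_{k\to\infty}\|g_k\|=0$.

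Powell [13] showed that the PR method can fail on a nonconvex function. Later counterexamples covering the HS method include those of Dai [3] and Diao [6]. The last of these allows arbitrary Wolfe constants but has unbounded level sets. Gilbert and Nocedal [7] proved convergence under sufficient descent, their Property $(*)$, and the restriction $\beta_k\ge0$. Dai et al. [4] weakened the descent requirement while keeping this restriction.

Narushima, Yabe, and Ford [11] introduced a three-term method for which sufficient descent is automatic. It covers the directions of Cheng [2] and of Zhang, Zhou, and Li [15, 16], and it was developed further in [1, 14]. The main theorem of [11], Theorem 2.5 there, gives convergence under the strong Wolfe conditions, an analogue of Property $(*)$ called Property A, and again $\beta_k\ge0$.

The sign restriction can be avoided by special line searches [8, 15]. For general Wolfe steps on nonconvex functions, the closest results known to us are those of Hager and Zhang [9] and Dai and Kou [5]. For their own formulas they use, respectively,

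$$\beta_k\ge\frac{-1}{\|d_{k-1}\|\min\{\eta,\|g_{k-1}\|\}},\qquad \beta_k\ge\eta\,\frac{g_k^Td_{k-1}}{\|d_{k-1}\|^2},\tag{1.2}$$

with a constant $\eta$. When the gradient norms stay between positive constants, both rules keep $\beta_k^-\|d_{k-1}\|$ bounded. Zoutendijk's condition then forces $\sum(\beta_k^-)^2<\infty$.

In this paper, we determine how much of the sign restriction is needed when the level set is bounded and the gradient is Lipschitz continuous. We show that in the theorem of [11] it can be replaced by

$$\liminf_{N\to\infty}\frac1N\sum_{k=1}^N\beta_k^-=0.\tag{1.3}$$

We relax Property A and the line search at the same time. For the enlarged class of methods, (1.3) identifies exactly the prescribed lower bounds on $\beta_k$ that guarantee convergence with strong Wolfe steps when $n\ge2$. The PR and HS formulas need still less, and for them we also obtain a necessary and sufficient condition.

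Section 2 contains the general theorem. Section 3 treats the truncated PR and HS methods, including the quasiconvex case. Section 4 constructs the counterexamples that establish necessity.

## 2. Three-term method with parameters of either sign and its convergence property.

We recall the method in section 2.1 and analyze it in section 2.2.

### 2.1. The method.

The method of [11] is

$$x_{k+1}=x_k+\alpha_kd_k,\tag{2.1}$$

$$d_0=-g_0,\qquad d_k=-g_k+\beta_k(g_k^Tp_k)^\dagger\{(g_k^Tp_k)d_{k-1}-(g_k^Td_{k-1})p_k\},\tag{2.2}$$

where $p_k\in\mathbf R^n$ is arbitrary, $a^\dagger=1/a$ for $a\neq0$, and $0^\dagger=0$. We consider only runs with $g_k\ne0$ for all $k$. From (2.2),

$$g_k^Td_k=-\|g_k\|^2,\qquad\text{so that}\qquad\|d_k\|\ge\|g_k\|.\tag{2.3}$$

When $g_k^Tp_k=0$, the value of $\beta_k$ has no effect, and we set $\beta_k=0$. As in [11], let

$$\psi_k=\beta_k\|g_k\|\|p_k\|(g_k^Tp_k)^\dagger .$$

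Then $|\beta_k|\le|\psi_k|$, and (2.2) has the form

$$d_k=\beta_kd_{k-1}+w_k,\qquad\|w_k\|\le\|g_k\|+|\psi_k|\frac{|g_k^Td_{k-1}|}{\|g_k\|}.\tag{2.4}$$

### 2.2. Convergence analysis.

Our assumptions on $f$ are those of [11].

*Assumption* 2.1.

1. There is $\widehat a>0$ with $\|x\|\le\widehat a$ on $\mathcal L=\{x\mid f(x)\le f(x_0)\}$.
2. The gradient is Lipschitz continuous with constant $L>0$ on a neighborhood of $\mathcal L$.

In particular, $f$ is bounded below, and $\|g(x)\|\le\widehat\gamma$ on $\mathcal L$ for some $\widehat\gamma$.

For $0<\delta<\sigma<1$, the Wolfe conditions are

$$f(x_k)-f(x_{k+1})\ge-\delta\alpha_kg_k^Td_k,\qquad g_{k+1}^Td_k\ge\sigma g_k^Td_k.\tag{2.5}$$

The strong Wolfe conditions also require $g_{k+1}^Td_k\le\sigma|g_k^Td_k|$. We measure the violation of this last inequality by

$$\kappa_k=\frac{\max\{0,\ g_k^Td_{k-1}-\sigma\|g_{k-1}\|^2\}}{\|d_{k-1}\|}.$$

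Thus $\kappa_k=0$ for strong Wolfe steps.

*Property* B. The method (2.1)–(2.2) has Property B if, whenever $\inf_k\|g_k\|>0$, there are $b>1$, $\xi>0$, and $0<\rho<1$ such that, for all $k\ge1$,

$$|\psi_k|\le b\qquad\text{and}\qquad\|s_{k-1}\|\le\xi\ \Longrightarrow\ \beta_k\le\rho.\tag{2.6}$$

Property A of [11] has $|\psi_k|\le1/b$ in place of $\beta_k\le\rho$, so it implies Property B.

The first assertion of the following lemma is Zoutendijk's condition (see [12]).

**LEMMA 2.1.** *Let Assumption 2.1 hold, and let (2.1)–(2.2) satisfy (2.5) and $\|g_k\|\ge\varepsilon>0$ for all $k$. Then*

$$\sum_{k=0}^\infty\frac1{\|d_k\|^2}<\infty.\tag{2.7}$$

*If also $|\psi_k|\le b$ for all $k$, then there is $W>0$ such that*

$$\|w_k\|\le W(1+\kappa_k\|d_{k-1}\|).\tag{2.8}$$

*Proof.* By (2.3) and (2.5), we have $(1-\sigma)\|g_k\|^2\le d_k^Ty_k\le L\alpha_k\|d_k\|^2$. Hence

$$f(x_k)-f(x_{k+1})\ge\frac{\delta(1-\sigma)\varepsilon^4}{L\|d_k\|^2},$$

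and summation gives (2.7). Moreover, $|g_k^Td_{k-1}|\le\sigma\widehat\gamma^2+\kappa_k\|d_{k-1}\|$. Inserting this into (2.4) gives (2.8). □

Gilbert and Nocedal [7] observed that bounded iterates with slowly turning directions cannot take many long steps. We use the following version of their idea, which makes no hypothesis on the individual turns.

**LEMMA 2.2.** *Let $x_{k+1}=x_k+\alpha_kd_k$ with $\alpha_k>0$, $d_k\neq0$, and $\|x_k\|\le\widehat a$. Put $u_k=d_k/\|d_k\|$.*

(i) *For $i\le j$,*

$$\sum_{k=i}^j\|s_k\|\le\widehat a\Big(2+\sum_{k=i+1}^j\|u_k-u_{k-1}\|\Big).$$

(ii) *If $d_k=cv+w$ with $c\ge0$ and $\|v\|=1$, then $\|u_k-v\|\le2\|w\|/\|d_k\|$.*

*Proof.* Since $\|s_k\|=u_k^T(x_{k+1}-x_k)$, the left side in (i) equals

$$u_j^Tx_{j+1}-u_i^Tx_i-\sum_{k=i+1}^j(u_k-u_{k-1})^Tx_k,$$

which gives the bound. Part (ii) follows from $\|d_k\|(u_k-v)=(c-\|d_k\|)v+w$ and $|c-\|d_k\||\le\|w\|$. □

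From now on, $M_N(c_k)=\frac1N\sum_{k=1}^Nc_k$ denotes the mean of a sequence.

Even a very small negative $\beta_k$ can reverse the direction, so the turns need not tend to zero. However, such a reversal shortens $d_k$ by a large factor, and this cannot happen often. The next lemma makes this precise.

**LEMMA 2.3.** *In the setting of Lemma 2.2, suppose that $\inf_k\|d_k\|>0$ and $d_k=\beta_kd_{k-1}+w_k$. Suppose that $\beta_k\le b$ for all $k$, and that $\beta_k\le\rho$ whenever $\|s_{k-1}\|\le\xi$, where $0<\rho<1<b$ and $\xi>0$. Then*

$$\liminf_{N\to\infty}M_N(\omega_k)>0,\qquad\text{where}\quad\omega_k=\beta_k^-+\frac{\|w_k\|}{\|d_{k-1}\|}.$$

*Proof.* Suppose that $M_N(\omega_k)\to0$ along a subsequence. All limits in $N$ below are taken along it. Put $\lambda_k=\|d_k\|/\|d_{k-1}\|$. Since $\|d_k-\beta_k^+d_{k-1}\|\le\omega_k\|d_{k-1}\|$, the triangle inequality and Lemma 2.2(ii) give

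$$\lambda_k\le\beta_k^++\omega_k,\qquad\|u_k-u_{k-1}\|\le2\omega_k/\lambda_k.\tag{2.9}$$

For $0<\tau<1$, let $\pi_N(\tau)$ be the proportion of indices $1\le k\le N$ with $\lambda_k\le\tau$. Because $\log\lambda_k\le\log b+\omega_k$ for every $k$,

$$\frac1N\log\frac{\|d_N\|}{\|d_0\|}=M_N(\log\lambda_k)\le\log b-\pi_N(\tau)\log\frac b\tau+M_N(\omega_k).$$

The lower limit of the left side is nonnegative. Therefore

$$\limsup\pi_N(\tau)\le\frac{\log b}{\log(b/\tau)}<1.\tag{2.10}$$

By (2.9) and the trivial bound $\|u_k-u_{k-1}\|\le2$,

$$M_N(\|u_k-u_{k-1}\|)\le2\pi_N(\tau)+\frac2\tau M_N(\omega_k).$$

Letting $N\to\infty$ and then $\tau\to0$, we see from (2.10) that the left side tends to zero. Lemma 2.2(i) now yields $M_N(\|s_{k-1}\|)\to0$.

Finally, take $\tau=(1+\rho)/2$. By (2.9), $\lambda_k>\tau$ is possible only if $\|s_{k-1}\|>\xi$ or $\omega_k>(1-\rho)/2$. Hence

$$1-\pi_N(\tau)\le\frac{M_N(\|s_{k-1}\|)}{\xi}+\frac{2M_N(\omega_k)}{1-\rho}\to0,$$

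contrary to (2.10). □

We can now state the general theorem.

**THEOREM 2.4.** *Let Assumption 2.1 hold. Suppose that the method (2.1)–(2.2) uses step sizes satisfying the Wolfe conditions (2.5), and that*

(D1) $\ \liminf_{N\to\infty}M_N(\beta_k^-+\kappa_k)=0$;

(D2) *Property B holds.*

*Then $\liminf_{k\to\infty}\|g_k\|=0$.*

*Proof.* Otherwise $\|g_k\|\ge\varepsilon>0$ for all $k$. By (2.3), (2.4), and (2.6), Lemma 2.3 applies. On the other hand, (2.8) gives

$$\omega_k\le\beta_k^-+W\kappa_k+W/\|d_{k-1}\|,$$

and the last term tends to zero by (2.7). Thus (D1) implies $\liminf M_N(\omega_k)=0$, a contradiction. □

Theorem 2.5 of [11] is the case in which $\beta_k^-=\kappa_k=0$ for all $k$ and Property A holds. For strong Wolfe steps, (D1) is (1.3). The following consequence covers both rules in (1.2).

**COROLLARY 2.5.** *Let Assumption 2.1, Property B, and (2.5) hold. Suppose that, whenever $\inf_k\|g_k\|>0$, there are $C>0$ and $0\le\eta_k\to0$ such that*

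$$\beta_k\ge-\eta_k-\frac{C\sqrt k}{\|d_{k-1}\|},\qquad g_k^Td_{k-1}\le\eta_k\|d_{k-1}\|+C\sqrt k .$$

*Then the method (2.1)–(2.2) converges.*

*Proof.* If it does not, then (2.7) holds and $\beta_k^-+\kappa_k\le2\eta_k+2C\sqrt k/\|d_{k-1}\|$. For every $m\ge1$, the Cauchy–Schwarz inequality gives

$$\limsup_{N\to\infty}M_N\big(\sqrt k/\|d_{k-1}\|\big)\le\Big(\sum_{k\ge m}\|d_{k-1}\|^{-2}\Big)^{1/2}.$$

Letting $m\to\infty$ proves (D1), and Theorem 2.4 gives a contradiction. □

Lemma 2.3 also applies to the two-term method (1.1), with $w_k=-g_k$. Under Assumption 2.1, the Wolfe conditions, and sufficient descent $g_k^Td_k\le-c\|g_k\|^2$ with $c>0$, the proof of (2.7) changes only by constants. Hence (1.3) can also replace $\beta_k\ge0$ in the theorem of Gilbert and Nocedal [7] for methods with Property $(*)$ and Wolfe steps.

## 3. Truncated three-term PR and HS methods.

Given thresholds $\eta_k\in[0,\infty]$ for $k\ge1$, we consider the four methods (2.1)–(2.2) with

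$$\beta_k=\max\{\beta_k^*,-\eta_k\},\qquad\beta_k^*=\beta_k^{PR}\text{ or }\beta_k^{HS},\qquad p_k=g_k\text{ or }y_{k-1}.\tag{3.1}$$

The choice $\eta_k\equiv0$ is treated in [11, Corollary 2.6]. The value $\eta_k=\infty$ means that iteration $k$ is not truncated.

### 3.1. A necessary and sufficient condition.

Write $\log^+t=\max\{0,\log t\}$. Let $\ell_k=\log^+(1/\eta_k)$, with $\ell_k=\infty$ if $\eta_k=0$ and $\ell_k=0$ if $\eta_k=\infty$. Define

$$h_0=0,\qquad h_k=\min\{h_{k-1}+1,\ \ell_k\}.\tag{3.2}$$

Thus $0\le h_k\le k$, and $h_k$ is large when the thresholds have been small for many consecutive iterations.

**THEOREM 3.1.** *Fix $n\ge2$, constants $0<\delta<\sigma<1$, a sequence $\{\eta_k\}$, and one of the methods (3.1). The following are equivalent.*

(a) *The thresholds satisfy*

$$\limsup_{N\to\infty}\frac1N\sum_{k=1}^N\log(1+h_k)=\infty.$$

(b) *The method converges for all $f$ and $x_0$ satisfying Assumption 2.1 and all step sizes satisfying the strong Wolfe conditions.*

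*If (a) fails, there is a counterexample in which $f\in C^\infty(\mathbf R^n)$ has bounded level sets and every $x_{k+1}$ is a strict local minimizer of $f$ on the search line.*

We prove that (a) implies (b) here. The remaining assertions are proved in section 4.2.

*Proof that* (a) *implies* (b). Suppose that $\|g_k\|\ge\varepsilon>0$ for all $k$. Below, $C$ denotes positive constants that do not depend on $N$.

The denominators of $\beta_k^{PR}$ and $\beta_k^{HS}$ are at least $(1-\sigma)\varepsilon^2$, and $|\beta_k|\le|\beta_k^*|$. As in [11], both choices of $p_k$ therefore give

$$|\beta_k|\le|\psi_k|\le\Lambda\|s_{k-1}\|,\qquad\Lambda=\frac{L\widehat\gamma}{(1-\sigma)\varepsilon^2}.\tag{3.3}$$

In particular, (2.6) holds with $b=1+2\widehat a\Lambda$, $\xi=1/(2\Lambda)$, and $\rho=1/2$. Since $\kappa_k=0$, Lemma 2.1 gives $\|w_k\|\le W$ and $\|d_k\|\to\infty$.

Choose $k_0\ge1$ such that $\|d_k\|\ge2W$ for $k\ge k_0$. For these $k$, (2.4) and Lemma 2.2(ii) yield

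$$|\beta_k|\ge\frac{\|d_k\|}{2\|d_{k-1}\|}>0,\qquad\|u_k-\operatorname{sgn}(\beta_k)u_{k-1}\|\le\frac{2W}{\|d_k\|}.\tag{3.4}$$

The first inequality telescopes to $\sum_{k=k_0}^N\log|\beta_k|\ge-CN$. As $|\beta_k|\le b$, it follows that

$$\sum_{k=k_0}^N\log^+\frac1{|\beta_k|}\le CN\qquad(N\ge k_0).\tag{3.5}$$

Since $\|s_k\|\ge|\beta_{k+1}|/\Lambda$, we also obtain

$$\sum_{k=k_0}^N\log\|s_k\|\ge-CN.\tag{3.6}$$

Divide $\{k_0,\dots,N\}$ into consecutive blocks $I_0,I_1,\dots$, starting a new block at each $k>k_0$ with $\beta_k<0$. Let $k_j$ be the first index of $I_j$, and let $m_j=|I_j|$. Lemma 2.2(i), (3.4), (2.7), and the Cauchy–Schwarz inequality give

$$\sum_{k\in I_j}\|s_k\|\le\widehat a\Big(2+2W\sum_{k\in I_j}\frac1{\|d_k\|}\Big)\le C\sqrt{m_j},$$

with $C$ independent of $j$. By concavity of the logarithm,

$$\sum_{k\in I_j}\log\|s_k\|\le m_j\log C-\tfrac12m_j\log m_j.$$

Summing over $j$ and using (3.6), we get

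$$\sum_jm_j\log m_j\le CN.\tag{3.7}$$

For $k\in I_j$, (3.2) gives $1+h_k\le m_j+h_{k_j}$, and so $\log(1+h_k)\le\log m_j+h_{k_j}/m_j$. Hence

$$\sum_{k=k_0}^N\log(1+h_k)\le\sum_jm_j\log m_j+\sum_jh_{k_j}.$$

Here $h_{k_0}\le k_0$. For $j\ge1$ we have $-\eta_{k_j}\le\beta_{k_j}<0$, so $h_{k_j}\le\ell_{k_j}\le\log^+(1/|\beta_{k_j}|)$. By (3.5) and (3.7), the right side is at most $CN$. This contradicts (a). □

This proof uses the formulas (3.1) only through $\beta_k\ge-\eta_k$ and a bound $|\psi_k|\le\Lambda\|s_{k-1}\|$. It applies to any method (2.1)–(2.2) with these two properties.

**COROLLARY 3.2.** *In the setting of Theorem 3.1, the following hold.*

(i) *Statement (b) is true if $\eta_k\to0$, however slowly.*

(ii) *Statement (b) is false if there are $\eta>0$ and $m$ such that any $m$ consecutive indices include one with $\eta_k\ge\eta$. In particular, it is false for every constant threshold $\eta_k\equiv\eta>0$.*

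(iii) *For $\nu>0$, let $T=\bigcup_{j\ge2}\{k\mid 2^j<k\le2^j+2^j/j^\nu\}$, a set of density zero. Let $\eta_k=0$ on $T$ and $\eta_k=\infty$ elsewhere. Then (b) is true if and only if $\nu<1$.*

*Proof.* With $\ell_0=0$, we have $h_k=\min_{0\le j\le k}(\ell_j+k-j)$. Hence $h_k\to\infty$ in case (i), and $h_k\le m+\log^+(1/\eta)$ in case (ii).

In case (iii), $h_k=0$ outside $T$. On the $j$th block of $T$, it takes the values $1,\dots,m_j$ with $m_j=\lfloor2^j/j^\nu\rfloor$. This block contributes $\log((m_j+1)!)\sim2^jj^{1-\nu}\log2$ to the sum in (a). The means are therefore unbounded exactly when $\nu<1$. □

### 3.2. Quasiconvex functions.

Recall that $f$ is quasiconvex if all sets $\{x\mid f(x)\le c\}$ are convex. For such functions, Theorem 2.4 lets us remove the sign condition entirely.

**THEOREM 3.3.** *Let Assumption 2.1 hold, and let $f$ be quasiconvex. With strong Wolfe steps, each method (3.1) converges for every choice of $\{\eta_k\}$, including $\eta_k\equiv\infty$.*

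*Proof.* Suppose that $\|g_k\|\ge\varepsilon>0$ for all $k$. Relations (3.3)–(3.5) hold, since their derivation did not use (a). By Theorem 2.4 and $|\beta_k|\le b$, the set $S=\{k\ge k_0\mid\beta_k<0\}$ has positive lower density.

For $k\in S$, let $k'$ be the next element of $S$. The indices $k\in S$ with $k'-k>m$ have upper density at most $1/m$. By (3.5), the indices with $|\beta_k|\le\tau<1$ have upper density at most $C/\log(1/\tau)$. Choose $m$ and $\tau>0$ so that $1/m+2C/\log(1/\tau)$ is below the lower density of $S$. Then infinitely many $k\in S$ satisfy

$$k'-k\le m,\qquad\beta_k<-\tau,\qquad\beta_{k'}<-\tau.$$

Pass to a subsequence of these on which $k'-k=l$ is constant, $u_k\to u$, and $x_{k+i}\to\bar x_i$ for $-1\le i\le l$. By (3.4), $u_{k+i}$ tends to $u$ for $0\le i<l$, and to $-u$ for $i=-1,l$. Thus $\bar x_i=\bar x_0+t_iu$, where

$$t_0\le t_{-1},\qquad t_{l-1}\le t_l.\tag{3.8}$$

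All values $f(\bar x_i)$ equal $\bar f=\lim f(x_j)$. The gradients $\bar g_i=g(\bar x_i)$ are nonzero. They are orthogonal to $u$, because $g_j^Tu_j=-\|g_j\|^2/\|d_j\|\to0$.

Put $\mu_i=1/\|\bar g_i\|$. If $\beta_j<-\tau$, then $\beta_j^*<-\tau$, and so $\|g_j\|^2\le g_j^Tg_{j-1}-\tau(1-\sigma)\varepsilon^2$. Taking limits for $j=k$ and $j=k'$, we obtain

$$\mu_0>\mu_{-1},\qquad\mu_l>\mu_{l-1}.\tag{3.9}$$

We now show that $\mu_i$ is an affine function of $t_i$. Quasiconvexity gives $g(x)^T(y-x)\le0$ whenever $f(y)\le f(x)$. If $\bar g_j^Tw<0$, then $f(\bar x_j+\vartheta w)<\bar f$ for small $\vartheta>0$. Since $\bar g_i^T(\bar x_j-\bar x_i)=0$, it follows that $\bar g_i^Tw\le0$. Hence the $\bar g_i$ are positive multiples of one another, and $\bar g_i=v/\mu_i$ for a single unit vector $v$. Consequently,

$$f(\bar x_i+\vartheta\mu_iv)=\bar f+\vartheta+o(\vartheta)\qquad(\vartheta\to0).$$

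If $t_j=\lambda t_i+(1-\lambda)t_r$ with $0\le\lambda\le1$, quasiconvexity applied to $\bar x_i+\vartheta\mu_iv$ and $\bar x_r+\vartheta\mu_rv$ yields

$$\vartheta\,\frac{\lambda\mu_i+(1-\lambda)\mu_r}{\mu_j}\le\vartheta+o(\vartheta).$$

Both signs of $\vartheta$ are allowed, so $\mu_j=\lambda\mu_i+(1-\lambda)\mu_r$. Thus $\mu_i$ is affine in $t_i$. By (3.8) and (3.9), its slope is both negative and positive, which is impossible. □

## 4. Counterexamples.

As in Powell [13] and Dai [3], we prescribe a trajectory that accumulates on a line and then fit a function to it. The description of a planar trajectory by its heading angles appears in [6], and interpolation by a series of local corrections appears, for example, in [10]. The additional difficulty here is that the trajectory may reverse only when the given thresholds permit it.

### 4.1. Trajectories with prescribed reversals.

Let $S\subset\{2,3,\dots\}$ contain no two consecutive integers. Put $a_0=0$ and $\zeta_0=1$, and define

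$$(a_k,\zeta_k)=\begin{cases}(0,\,-\zeta_{k-1}),&k\in S,\\(a_{k-1}+1,\ \zeta_{k-1}),&k\notin S.\end{cases}$$

Thus $a_k$ counts the iterations since the last reversal, and $\zeta_k$ is the direction of travel. Put $R_k=1/(16(k+1)^2)$.

**LEMMA 4.1.** *There are numbers $t_k\in[-4,4]$ such that*

(i) *$|t_k-t_j|\ge R_k$ for all $j\ne k$;*

(ii) *$\zeta_{k-1}(t_k-t_{k-1})\ge(1+a_k)^{-2}$ for $k\ge1$;*

(iii) *for $k\ge1$, $t_{k-1}^2-t_k^2$ is at least $(1+a_k)^{-2}$ if $k\notin S$, and at most $-1$ if $k\in S$.*

*Proof.* Let $\bar t_k=-\zeta_k(2+1/(1+a_k))$. The quantity $\zeta_{k-1}(\bar t_k-\bar t_{k-1})$ equals $1/(a_k(1+a_k))$ for $k\notin S$ and exceeds 5 for $k\in S$.

We separate these points by inserting gaps, in the manner of Denjoy's construction for circle maps. Write $j\prec k$ if $\bar t_j<\bar t_k$, or if $\bar t_j=\bar t_k$ and $j<k$. Set

$$t_k=\bar t_k+\sum_{j\prec k}R_j-\sum_{j\succ k}R_j.$$

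Then $|t_k-\bar t_k|\le\sum_jR_j<1/8$, and $j\prec k$ implies $t_k-t_j\ge\bar t_k-\bar t_j+R_j+R_k$. This proves (i) and (ii).

If $k\notin S$, then $-\zeta_{k-1}(t_k+t_{k-1})\ge1$, and multiplying by (ii) gives (iii). If $k\in S$, then $a_{k-1}\ge1$. Hence $|t_{k-1}|\le21/8$ and $|t_k|\ge23/8$, which again gives (iii). □

**LEMMA 4.2.** *Let $G\in C^\infty(\mathbf R)$ with $0<G\le1$, and put $\gamma_k=G(t_k)$. Let $\beta_k$, $k\ge1$, be negative for $k\in S$ and positive otherwise. Define*

$$q_0=1,\qquad q_k=\sqrt{1+\Big(\frac{\beta_k\gamma_{k-1}}{\gamma_k}\Big)^2q_{k-1}^2},\qquad c_k=\sqrt{1-q_k^{-2}},\tag{4.1}$$

*and suppose that $q_k\ge4^k$ for all $k$. Then there are $f\in C^\infty(\mathbf R^2)$ with bounded level sets, a point $x_0$, and step sizes $\alpha_k>0$ for which (1.1) generates points $x_k=(t_k,z_k)^T$ with*

$$\|g_k\|=\gamma_k,\quad g_{k+1}^Td_k=0,\quad g_{k+1}^Tg_k=\gamma_{k+1}\gamma_kc_k,\quad f(x_k)-f(x_{k+1})=\alpha_k\gamma_k^2.\tag{4.2}$$

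*Each $x_{k+1}$ is a strict local minimizer of $f$ on the search line.*

*Proof.* Note that $\inf_k\gamma_k>0$, because $|t_k|\le4$. Let $e(\theta)=(\cos\theta,\sin\theta)^T$ and $e^\perp(\theta)=(-\sin\theta,\cos\theta)^T$. For $k\ge-1$, put

$$\theta_k=\sum_{j>k}\zeta_j\arcsin(1/q_j),\qquad\text{so that}\quad|\theta_k|\le\frac\pi6\,4^{-k}.$$

For $k\ge0$, define

$$g_k=\gamma_ke^\perp(\theta_{k-1}),\qquad d_k=\zeta_k\gamma_kq_ke(\theta_k).$$

Since $\theta_k=\theta_{k-1}-\zeta_k\arcsin(1/q_k)$, we have

$$d_k=-g_k+\zeta_k\gamma_kq_kc_ke(\theta_{k-1}).$$

The last term vanishes for $k=0$. For $k\ge1$ it equals $\beta_kd_{k-1}$, because $\gamma_kq_kc_k=|\beta_k|\gamma_{k-1}q_{k-1}$ and $\zeta_k|\beta_k|=\zeta_{k-1}\beta_k$. So (1.1) holds. The first three identities in (4.2) follow from the definitions.

Next put

$$\alpha_k=\frac{\zeta_k(t_{k+1}-t_k)}{\gamma_kq_k\cos\theta_k},\qquad z_k=-\sum_{j\ge k}(t_{j+1}-t_j)\tan\theta_j,\qquad F_k=\sum_{j\ge k}\alpha_j\gamma_j^2.$$

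Then $\alpha_k>0$ by Lemma 4.1(ii), and $x_k=(t_k,z_k)^T$ satisfies $x_{k+1}=x_k+\alpha_kd_k$. All of $\alpha_k$, $z_k$, and $F_k$ are $O(4^{-k})$.

It remains to find $f$ with $f(x_k)=F_k$ and $\nabla f(x_k)=g_k$. Let $P$ be a smooth function that vanishes on an open disk containing all $x_k$ and equals $\|x\|^2$ for large $\|x\|$. Put $\Phi(t,z)=G(t)z+P(t,z)$. Since $\nabla\Phi(x_k)=(G'(t_k)z_k,\gamma_k)^T$, the errors

$$A_k=F_k-\Phi(x_k),\qquad B_k=g_k-\nabla\Phi(x_k)$$

are $O(4^{-k})$. Let $\chi$ be smooth, equal to 1 near the origin, and compactly supported in the open unit disk. For a constant $E>0$, define

$$f(x)=\Phi(x)+\sum_{k=0}^\infty\chi\Big(\frac{x-x_k}{R_k}\Big)\Big(A_k+B_k^T(x-x_k)+E4^{-k}\|x-x_k\|^2\Big).$$

The derivatives of order $m$ of the $k$th term are $O(4^{-k}(k+1)^{2m})$, uniformly in $x$. Hence $f\in C^\infty$, and the series can be differentiated term by term. Also, $f(x)\to\infty$ as $\|x\|\to\infty$.

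By Lemma 4.1(i), each term with index $j\ne k$ vanishes near $x_k$. Therefore

$$f(x_k)=F_k,\qquad\nabla f(x_k)=g_k,\qquad\nabla^2f(x_k)=\nabla^2\Phi(x_k)+2E4^{-k}I.$$

This gives the last identity in (4.2). Finally,

$$e(\theta_{k-1})^T\nabla^2\Phi(x_k)e(\theta_{k-1})=G''(t_k)z_k\cos^2\theta_{k-1}+G'(t_k)\sin2\theta_{k-1}=O(4^{-k}).$$

For large $E$, the second derivative of $f$ at $x_k$ along $d_{k-1}$ is thus positive for all $k\ge1$. □

The function in Lemma 4.2 satisfies Assumption 2.1, and $\inf_k\|g_k\|>0$. By (1.1) and (4.2), $g_k^Td_k=-\gamma_k^2$, so the steps satisfy the strong Wolfe conditions for *all* $0<\delta<\sigma<1$. Since $g_k^Td_{k-1}=0$, the run is also a run of (2.1)–(2.2) for any $p_k$ with $g_k^Tp_k\neq0$. For $n>2$, we add the squares of the remaining variables to $f$ and start those variables at zero.

### 4.2. Necessity in Theorem 3.1.

*Completion of the proof of Theorem* 3.1. Suppose that (a) fails. Then there is $A\ge0$ with $\sum_{k=1}^N\log(1+h_k)\le AN$ for all $N$.

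We define $S$ and $a_k$ together by the rule

$$k\in S\iff a_{k-1}\ge1\ \text{ and }\ \ell_k\le a_{k-1}+1.$$

Then $1\notin S$, and $S$ contains no two consecutive integers. For $k\in S$, the number $a_{k-1}+1$ is the distance from $k$ to the previous element of $S\cup\{0\}$. Hence

$$\sum_{k\in S,\ k\le N}\ell_k\le N.\tag{4.3}$$

We claim that $h_k\ge a_k-1$. This is clear if $a_k\le1$. If $a_k\ge2$, then $k\notin S$ and $a_{k-1}\ge1$, so $\ell_k>a_k$. By induction, $h_{k-1}+1\ge a_{k-1}=a_k-1$, and (3.2) proves the claim. It follows that

$$\sum_{k=1}^N\log(1+a_k)\le(A+\log2)N.\tag{4.4}$$

Take $K=2^9\exp(4A+2)$ and $G(t)=\exp(-Kt^2)$. Put $\gamma_k=G(t_k)$ and $r_k=\gamma_k/\gamma_{k-1}$. Lemma 4.1(iii) gives

$$r_k\ge1+\frac K{(1+a_k)^2}\quad(k\notin S),\qquad r_k\le\frac14\quad(k\in S).$$

Define $\beta_k$, $q_k$, and $c_k$ recursively by (4.1) and

$$\beta_k=\max\{r_k(r_k-c_{k-1}),\,-\eta_k\}.\tag{4.5}$$

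We verify the hypotheses of Lemma 4.2 by induction. Suppose that $q_k\ge4^k$ for $k<N$, and let $1\le k\le N$. If $k\notin S$, then

$$\frac{\beta_k}{r_k}=r_k-c_{k-1}\ge\frac K{(1+a_k)^2}>0.$$

If $k\in S$, then $k\ge2$, so $q_{k-1}\ge4$ and $c_{k-1}>3/4$. Also $\eta_k>0$, because $\ell_k$ is finite. Hence $\beta_k<0$ and

$$\frac{|\beta_k|}{r_k}=\min\Big\{c_{k-1}-r_k,\ \frac{\eta_k}{r_k}\Big\}\ge\frac12\exp(-\ell_k).$$

At most $N/2$ of the indices $1,\dots,N$ lie in $S$, and $q_N\ge\prod_{k=1}^N|\beta_k|/r_k$. Thus (4.3) and (4.4) yield

$$\log q_N\ge\frac N2\log K-2(A+\log2)N-\frac N2\log2-N=N\log4.$$

This completes the induction.

For the run given by Lemma 4.2, we have $d_{k-1}^Ty_{k-1}=\gamma_{k-1}^2$, and therefore

$$\beta_k^{HS}=\beta_k^{PR}=\frac{\gamma_k^2-\gamma_k\gamma_{k-1}c_{k-1}}{\gamma_{k-1}^2}=r_k(r_k-c_{k-1})\ne0.$$

So (4.5) is the rule (3.1), and $g_k^Tp_k\ne0$ for both choices of $p_k$. All four methods generate this run, along which $\inf_k\|g_k\|>0$. □

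### 4.3. Sharpness of Theorem 2.4.

For the whole class of methods with Property B, the mean condition is exact.

**THEOREM 4.3.** *Fix $n\ge2$, $0<\delta<\sigma<1$, and $\eta_k\in[0,\infty]$. Every method (2.1)–(2.2) with Property B and $\beta_k\ge-\eta_k$ converges, for all problems satisfying Assumption 2.1 and all strong Wolfe steps, if and only if*

$$\liminf_{N\to\infty}M_N(\min\{\eta_k,1\})=0.$$

*Proof.* On a nonconvergent run, Property B gives $\beta_k^-\le b\min\{\eta_k,1\}$. Sufficiency thus follows from Theorem 2.4.

Conversely, suppose that the lower limit equals $2\eta>0$. Then $\eta\le1/2$, and $\{k\mid\eta_k\ge\eta\}$ has lower density at least $\eta$. Let $S$ consist of the second, fourth, sixth, … elements of this set. The set $\{k\mid a_k=1\}=\{1\}\cup(S+1)$ contains 1 and has positive lower density. So there is $c>0$ such that it has at least $cN$ elements in $[1,N]$ for every $N\ge1$.

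Put $b=(4/\eta)^{1/c}$, and let $\bar\beta_k$ equal $-\eta$, $b$, or $\eta$ according as $a_k=0$, $a_k=1$, or $a_k\ge2$. With these parameters and $G\equiv1$, we have $q_N\ge b^{cN}\eta^N=4^N$. Lemma 4.2 gives a nonconvergent run.

Consider the method with $p_k=g_k$ that takes $\beta_k=\bar\beta_k$ if $\|s_{k-1}\|>1/5$, and $\beta_k=\min\{\bar\beta_k,\eta\}$ otherwise. It has Property B and satisfies $\beta_k\ge-\eta_k$. By Lemma 4.1(ii), $\|s_{k-1}\|\ge1/4$ whenever $a_k=1$. Hence this method generates the above run. □

The term $\kappa_k$ cannot be deleted from (D1) either, even if $\beta_k\ge0$ and Property A holds.

*Example* 4.4. Let $v_k=e(k\pi/3)$, $\widetilde v_k=e(k\pi/3+\pi/6)$, $\mu_k=1+2^{-k}$, and $x_k=\mu_kv_k$. The six segments $[v_k,\frac32v_k]$ and the point $x_0$ are pairwise disjoint. We may therefore choose a smooth $f$ with bounded level sets such that

$$f(x)=\widetilde v_k^T(x-v_k)\ \text{ near }[v_k,\tfrac32v_k],\qquad f(x_0)=f(x_1)+\|s_0\|^2,\qquad g_0=-s_0.$$

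Then $g_k=\widetilde v_k$ is a unit vector for $k\ge1$. Put $\alpha_0=1$, $\alpha_k=\sqrt3\,2^{-k-2}$ for $k\ge1$, and $d_k=s_k/\alpha_k$. Direct calculation gives

$$g_k^Td_k=-\|g_k\|^2,\qquad f(x_k)-f(x_{k+1})=\alpha_k\|g_k\|^2,\qquad g_{k+1}^Ts_k=\tfrac{\sqrt3}2\mu_{k+1}>0,$$

so (2.5) holds. For $k\ge1$, the vector $v_{k-1}$ spans the orthogonal complement of $g_k$. Hence (2.2) holds with $p_k=g_k$ and

$$\beta_k=\frac{v_{k-1}^Td_k}{v_{k-1}^Td_{k-1}}=\frac{\alpha_{k-1}}{\alpha_k}\cdot\frac{\mu_k+\mu_{k+1}}{2\mu_{k-1}-\mu_k}.$$

These numbers are positive and tend to 4, and all steps have length greater than 1. The method that uses these values when $\|s_{k-1}\|>1$, and $\beta_k=0$ otherwise, has Property A and generates this nonconvergent run.

## 5. Conclusion.

For objectives with a bounded level set and a Lipschitz gradient, we have weakened the sign condition, Property A, and the line search in the convergence theorem of Narushima, Yabe, and Ford. For strong Wolfe steps and $n\ge2$, we have characterized the prescribed truncations that guarantee convergence, both for the class of methods with Property B and for the three-term PR and HS methods. The latter methods need no truncation if the objective is also quasiconvex.

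As in [11], convergence means $\liminf\|g_k\|=0$. The necessity results concern guarantees that hold for all strong Wolfe steps, and they do not exclude convergence under a particular line search procedure.
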